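# Checking strong optimality in interval convex quadratic programming: superexponential lower bounds for linear and semidefinite tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Li, Zhang and Li proposed to check strong optimality in an $n$-variable interval convex quadratic program by at most $2^n$ linear systems. Their conditions overlook the symmetry of the Hessian and are not necessary. We study the cost of an exact test. Let $H$ be the graph of uncertain off-diagonal Hessian entries. We give a criterion with $R(H)$ linear systems, where $R(H)$ counts the regions of a hyperplane arrangement and $R(K_n)\sim n!/(\ln 2)^{n+1}$. If the objective is represented by convex conditions independent of the constraints, this number is optimal, already with one additional variable whose coefficients are exact. Next, for large $n$ and every $H$, we construct one polyhedron with $O(n^4)$ inequalities on which every exact test by linear or semidefinite systems has total size at least $R(H)^\alpha$. Here $\alpha>0$ is an absolute constant, and the objective data must enter each system affinely through one strict inequality. Both bounds are unconditional. Finally, an algorithm running in time $(n!)^{1-\varepsilon}$ times a polynomial would give an exponential speed-up for satisfiability of CNF formulas of polynomial size.

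*MR Subject Classification:* 65G40, 90C20, 90C60.

*Keywords:* interval convex quadratic program, strongly optimal solution, symmetric interval matrix, positive semidefinite rank.

## §1 Introduction

Checking optimality of a given vector under interval data is well studied for linear programs. Hladík [9] proved that optimality for all objectives in a box is co-NP-complete, and treated strong optimality in a general model in [11]. Rada et al. [18] proved that weak optimality is NP-hard. For interval convex quadratic programming (IvCQP), the optimal value range was studied in [10]. Xia et al. [21] considered optimality of a given vector, and stated that strong optimality is equivalent to the unsolvability of at most $2^n$ linear systems, as in the linear case.

However, one uncertain coefficient of $x_ix_j$ moves two components of the gradient, while the systems of [21] let these components move independently. This dependency is familiar from symmetric interval equations [1, 8]. Example 1 below shows that it invalidates the necessity part of Theorems 4.1–4.3 of [21]. We ask whether those theorems can be repaired at a comparable cost, say $C^n$ systems of polynomial size. For tests of the same kind, and for their semidefinite generalizations, the answer is no.

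The cost depends on the graph $H$ of uncertain off-diagonal entries through a number $R(H)$. This number equals $2^n$ when $H$ has no edges, has order $3^n$ for one uncertain row and column, and is $(n!)^{1+o(1)}$ for the complete graph. Theorem 3.1 gives an exact criterion with $R(H)$ linear systems. We then prove three lower bounds, all with exact constraints.

* Suppose that the conditions representing the objective are convex and do not depend on the constraints. Then all $R(H)$ systems are needed, on programs with one additional exact variable (Theorem 3.2).
* Allow a test to be designed for one feasible region and to use auxiliary variables and semidefinite constraints. Require only that the objective data enter affinely through one strict inequality per system, as in [21]. For every $H$ on sufficiently many vertices, the worst-case size is still $R(H)^{\Theta(1)}$ (Theorem 4.1). This is our main result, and it uses no complexity hypothesis.
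* For arbitrary algorithms, $n!$ cannot be replaced by $(n!)^{1-\varepsilon}$ unless satisfiability of CNF formulas with $N$ variables and polynomially many clauses can be decided in time $2^{(1-\varepsilon+o(1))N}$ (Theorem 4.2).

The hardness results in [9, 11] cannot yield superexponential bounds, because $2^n$ systems do suffice for linear objectives. Our main result draws on lower bounds for extended formulations, developed in [5, 13] and recently strengthened in [4, 12, 17]. These bounds do not exceed $2^n$ for 0/1 polytopes in dimension $n$ either. The new step is to use the symmetric entries to encode a 0/1 polytope of dimension $\Omega(\log R(H))$, which can be of order $n\log n$, in a program with $n$ variables.

## §2 Preliminaries

We write $A_c$ and $A_\Delta$ for the center and radius of an interval matrix $\mathbf A$, and similarly for vectors. The all-ones vector is $e$, and $T_s=\operatorname{diag}(s)$. We put $\operatorname{sgn}0=1$ and $[n]=\{1,\dots,n\}$. The symbol $\log$ is the binary logarithm and $\|\cdot\|$ is the Frobenius norm. Consider the IvCQP problem
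$$\min\ \tfrac12x^T\mathbf Qx+\mathbf c^Tx\quad\text{s.t. } x\in M(\mathbf A,\mathbf b),\tag{1}$$
whose constraints have one of the forms
$$\text{(A) }\mathbf Ax=\mathbf b,\ x\ge0;\qquad\text{(B) }\mathbf Ax\le\mathbf b;\qquad\text{(C) }\mathbf Ax\le\mathbf b,\ x\ge0.$$
A scenario is a choice of data from the intervals. We assume that $Q_c$ and $Q_\Delta$ are symmetric and that all scenarios are convex. The matrices $Q$ and $(Q+Q^T)/2\in\mathbf Q$ define the same objective. Thus nothing is lost by considering only symmetric $Q$, for which the gradient is $c+Qx$.

**Definition 2.1.** A vector is *strongly feasible* (*strongly optimal*) if it is feasible (optimal) in every scenario of (1).

**Definition 2.2.** Let $H$ be a simple graph on $[n]$ with edge set $E$. The objective has *pattern* $H$ if $(Q_\Delta)_{ij}=0$ whenever $i\ne j$ and $ij\notin E$. Each $u\in\mathbb R^n$ outside the hyperplanes $u_i=0$ ($i\in[n]$) and $u_i+u_j=0$ ($ij\in E$) has a sign vector $\sigma$, given by
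$$\sigma_i=\operatorname{sgn}u_i,\qquad\sigma_{ij}=\operatorname{sgn}(u_i+u_j).$$
The set of these sign vectors is $\Sigma(H)$, and $R(H)=|\Sigma(H)|$.

A feasible point of a convex quadratic program is optimal exactly when no feasible direction has a negative directional derivative. We therefore need the least such derivative over all scenarios.

**Lemma 2.1.** *Let the objective have pattern $H$. Put $g=c_c+Q_cx^*$ and $\rho_i=(c_\Delta)_i+(Q_\Delta)_{ii}|x_i^*|$. The least derivative at $x^*$ in direction $d$ is*
$$f(d)=g^Td-\sum_i\rho_i|d_i|-\sum_{ij\in E}(Q_\Delta)_{ij}\,|x_j^*d_i+x_i^*d_j|.\tag{2}$$

*Proof.* The derivative is $\sum_i(c_i+Q_{ii}x_i^*)d_i+\sum_{i<j}Q_{ij}(x_j^*d_i+x_i^*d_j)$. Each independent parameter occurs once, so we may minimize over them separately. □

Let $H_{n,k}$ consist of all edges that meet $[k]$. Let $\mathcal B_n\sim n!/(2(\ln2)^{n+1})$ be the ordered Bell number, which counts ordered partitions of $[n]$. The following counting arguments are standard.

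**Lemma 2.2.** *We have*

(i) $2^n\le R(H)\le\prod_i(\deg i+2)$;

(ii) $R(K_n)=2\mathcal B_n$;

(iii) $(k+2)^{n-k}\le R(H_{n,k})\le2^kk!\,(k+2)^{n-k}$.

*Proof.* (i) The lower bound counts orthants. For the upper bound, put $m(\sigma)_i=\sigma_i+\sum_{j:ij\in E}\sigma_{ij}$, which takes at most $\deg i+2$ values. If $u$ has sign vector $\sigma$, then $m(\sigma)^Tu>m(\sigma')^Tu$ for every $\sigma'\ne\sigma$. Hence $m$ is injective.

(ii) We may assume that the $|u_i|$ are distinct. List the indices by increasing $|u_i|$ and cut the list into maximal runs of equal sign. The resulting ordered partition and the sign of its first run determine $\sigma$. Conversely, $\sigma$ gives the signs and the relative order of any two indices of opposite sign, and hence the runs. Every ordered partition occurs with both initial signs.

(iii) The signs of $u_1,\dots,u_k$ and the order of their absolute values can be chosen in $2^kk!$ ways. Each remaining coordinate can lie in any of the $k+2$ intervals determined by $0,-u_1,\dots,-u_k$. □

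The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M_{ij}=\operatorname{tr}(X_iY_j)$ for some positive semidefinite $X_i,Y_j$ of order $r$. The next two facts are standard; compare [3] and [6].

**Lemma 2.3.** *A nonzero matrix $M$ of psd rank $r$ has a factorization of order $r$ with $\operatorname{tr}X_i\le r$ and $\operatorname{tr}Y_j\le\max M$. Consequently, the matrices of a fixed format with psd rank at most $r$ form a closed set.*

*Proof.* By minimality of $r$, the matrix $\sum_iX_i$ is nonsingular. After a congruence, and its inverse on the $Y_j$, the determinant attains its maximum over $\operatorname{conv}\{X_i\}$ at the identity $I$. Differentiating there gives $\operatorname{tr}(X_i-I)\le0$. Also $\operatorname{tr}Y_j=\operatorname{tr}(IY_j)$ is a convex combination of entries of $M$. Closedness follows by compactness. □

**Lemma 2.4.** *Let $L$ be an affine map into the symmetric matrices, and let $S=\{u:L(u)\succeq0\}$ be nonempty. If an affine function $\ell$ is nonnegative on $S$, then $\ell(u)=\operatorname{tr}(L(u)Y)+\nu$ on $S$ for some $Y\succeq0$ and $\nu\ge0$.*

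*Proof.* Take $u_0$ in the relative interior of $S$. Then $\ker L(u_0)\subseteq\ker L(u)$ on the affine hull of $S$. Restrict $u$ to this hull and $L(u)$ to the range of $L(u_0)$. Now $u_0$ is a Slater point, and semidefinite duality applies. □

Stable set polytopes with semidefinite extension complexity exponential in the dimension are given in [4]; see also [12, 17]. We claim no novelty for the next theorem, but we prove it in the exact form needed. The proof follows the lifting approach of [5, 13] and uses Grigoriev's parity argument [7].

**Theorem 2.1.** *There is $\alpha_0>0$ with the following property. For every large $N$ there are a graph on $N$ vertices, incidence vectors $\xi^y$ of stable sets, and finitely many affine functions $\psi_\tau$ nonnegative on all stable sets, such that the matrix $(\psi_\tau(\xi^y))$ has psd rank at least $2^{\alpha_0N}$.*

*Proof.* By [2], there is $\gamma>0$ such that for every large even $v$ some cubic graph on $v$ vertices satisfies $|\delta(U)|\ge\gamma|U|$ whenever $|U|\le v/2$. Here $\delta(U)$ is the edge cut of $U$. Fix an even $q$ with $(q-1)^{\gamma/32}\ge2^6$. Let $v$ be the largest even integer with $q^3v\le N$, and number the edges $1,\dots,m$, where $m=3v/2$. Give the vertices signs $\chi_u$ with product $-1$.

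*The matrix.* Form a graph on the pairs $(u,a)$ with $a:\delta(u)\to[q]$. Join two pairs if their labelings disagree on some edge, and add isolated vertices to reach $N$. The restrictions of any $y\in[q]^m$ form a stable set $\xi^y$.

Let $\tau=(\tau_1,\dots,\tau_m)$, where each $\tau_k:[q]\to\{\pm1\}$ is balanced, that is, takes each value $q/2$ times. Call $(u,a)$ good if $\prod_{k\in\delta(u)}\tau_k(a_k)=\chi_u$, and put
$$\psi_\tau(\xi)=v-1-\sum_{(u,a)\text{ good}}\xi_{u,a}.$$
A stable set contains at most one pair for each $u$. It cannot contain $v$ good pairs, since multiplying their equations would give $1=-1$. So $\psi_\tau\ge0$ on stable sets. With $\tau(y)=(\tau_k(y_k))_k$ and $z^S=\prod_{k\in S}z_k$, we have
$$\psi_\tau(\xi^y)=\phi(\tau(y)),\qquad\phi(z)=-1+\tfrac12\sum_u\big(1-\chi_uz^{\delta(u)}\big).$$
Let $r$ be the psd rank of this matrix. By Lemma 2.3, $\phi(\tau(y))=\operatorname{tr}(X(y)Y(\tau))$ with $\|X(y)\|\le r$ and $\|Y(\tau)\|\le v$.

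*One coordinate.* Consider any positive semidefinite matrices $X(a)$, $a\in[q]$, and put $\mu=\mathbb E_a\|X(a)\|^2$. Let $X_+$ and $X_-$ be their averages over the two halves of a uniformly random balanced map. Two distinct values of this map have correlation $-1/(q-1)$, so
$$\mathbb E\|X_+-X_-\|^2\le4\mu/(q-1).$$
Put $\kappa=(q-1)^{1/4}$ and
$$Z_0=\tfrac12(X_+^{1/2}+X_-^{1/2}),\quad Z_1=\tfrac12(X_+^{1/2}-X_-^{1/2}),\quad X'=(Z_0,\kappa Z_1)^T(Z_0,\kappa Z_1).$$
Then $X'\succeq0$ has twice the original order, and
$$X_z=(I,z\kappa^{-1}I)\,X'\,(I,z\kappa^{-1}I)^T\qquad(z=\pm1).\tag{3}$$
Since $Z_0^2+Z_1^2=\mathbb E_aX(a)$, we have $\|Z_0^2\|^2\le\mu$. Let $w$ be a unit eigenvector of $Z_1$ with eigenvalue $\lambda$. From $Z_0\pm Z_1\succeq0$ we get
$$|w^T(X_+-X_-)w|=4|\lambda|\,w^TZ_0w\ge4\lambda^2.$$
Squaring and summing over an eigenbasis gives $16\|Z_1^2\|^2\le\|X_+-X_-\|^2$. As $\|X'\|=\|Z_0^2+\kappa^2Z_1^2\|$, it follows that $\mathbb E\|X'\|^2\le4\mu$.

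*All coordinates.* Apply this step to $y_1$, using the same random $\tau_1$ for all values of $y_2,\dots,y_m$. Apply it to $y_2$ in the resulting function, using an independent $\tau_2$, and continue. We obtain a matrix $\widetilde X\succeq0$, depending on $\tau$, with $\mathbb E\|\widetilde X\|^2\le4^mr^2$. Its blocks of order $r$ are indexed by pairs $S,S'\subseteq[m]$, and (3) gives
$$\mathbb E_y[X(y)\mid\tau(y)=z]=\sum_{S,S'}\kappa^{-|S|-|S'|}z^Sz^{S'}\widetilde X_{S,S'}.$$
Fix $\tau$ with $\|\widetilde X\|\le2^mr$ and put $B_{S,S'}=\operatorname{tr}(\widetilde X_{S,S'}Y(\tau))$. Then $B\succeq0$, $|B_{S,S'}|\le2^mrv$, and
$$\phi(z)=\sum_{S,S'}\kappa^{-|S|-|S'|}B_{S,S'}z^Sz^{S'}\qquad(z\in\{\pm1\}^m).\tag{4}$$

*Parity.* Define a linear functional by $\Lambda(z^S)=\chi^U=\prod_{u\in U}\chi_u$ if $S=\delta(U)$ with $|U|<v/2$, and by $\Lambda(z^S)=0$ otherwise. Such a $U$ is unique by connectivity, and $\Lambda(\phi)=-1$.

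Put $D=\gamma v/8$. Call two sets of size less than $D$ equivalent if their symmetric difference is a cut. In a class with representative $S_0$, expansion gives $S\triangle S_0=\delta(U_S)$ with $|U_S|<v/4$. Thus $\Lambda(z^Sz^{S'})$ equals $\chi^{U_S}\chi^{U_{S'}}$ within a class and $0$ between classes. This matrix is positive semidefinite, so the terms of (4) with $|S|,|S'|<D$ contribute a nonnegative amount to $\Lambda(\phi)$. Bounding the other terms gives
$$1\le4^m\kappa^{-D}2^mrv\le2^{5v}2^{-6v}r.$$
Hence $r\ge2^v$. □

## §3 Checking strong optimality by linear systems

We first give the corrected criterion for all three forms. For a strongly feasible $x^*$, let $F$ be the set of rows $i$ with $A_{i,\cdot}x^*=b_i$ in every scenario. Let $G=\{j:x_j^*=0\}$ in forms (A) and (C), and $G=\emptyset$ in form (B). Put $\eta=\operatorname{sgn}x^*$.

**Theorem 3.1.** *Let the objective have pattern $H$, and let $x^*$ be strongly feasible. Then $x^*$ is strongly optimal if and only if for each $\sigma\in\Sigma(H)$, with $s_i=\eta_i\sigma_i$, the system*
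$$\begin{cases}(A_c-A_\Delta T_s)_{i,\cdot}\,d\le0,\quad i\in F,\\(A_c+A_\Delta T_s)d\ge0\quad\text{(in form (A) only)},\\d_j\ge0,\quad j\in G,\\g^Td-\sum_i\rho_is_id_i-\sum_{ij\in E}(Q_\Delta)_{ij}\eta_i\eta_j\sigma_{ij}(x_j^*d_i+x_i^*d_j)<0\end{cases}\tag{5}$$
*has no solution.*

*Proof.* The rows and the objective are chosen independently, and every row outside $F$ can be made inactive. The value $A_{i,\cdot}d$ ranges over the interval with endpoints $(A_cd\pm A_\Delta|d|)_i$. By Lemma 2.1, $x^*$ fails to be strongly optimal exactly when some $d$ satisfies
$$(A_cd-A_\Delta|d|)_F\le0,\quad A_cd+A_\Delta|d|\ge0\ \text{(in form (A))},\quad d_G\ge0,\quad f(d)<0.\tag{6}$$

"Only if": System (5) arises from (6) by replacing each absolute value $|a|$ by $a$ or $-a$. Each replacement strengthens the inequality concerned. So a solution of (5) solves (6).

"If": Let $d$ solve (6). Approximate $(x^*,d)$ by pairs $(x',d')$ such that $\eta_ix_i'>0$ and the vector $u=(d_i'/x_i')_i$ avoids the hyperplanes of Definition 2.2. Along a subsequence, $u$ has a constant sign vector $\sigma$. We have
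$$d_i'=x_i'u_i,\qquad x_j'd_i'+x_i'd_j'=x_i'x_j'(u_i+u_j).$$
In the limit, each signed expression in (5) equals the corresponding absolute value. Hence $d$ solves (5). □

The set $\Sigma(H)$ can be generated by fixing one sign at a time and discarding infeasible choices. Thus strong optimality can be decided in time $R(H)L^{O(1)}$, where $L$ is the input length.

For exact constraints that are all active, both (5) and system (30) of [21] have the shape $Ad\le0$, $d\in C$, with $C$ independent of $A$. Among criteria of this shape, not even one system can be saved.

**Theorem 3.2.** *For every graph $H$ on $[n]$ there is a strictly convex interval objective in $n+1$ variables, with pattern $H$ on the first $n$ variables and exact coefficients for the last, having the following property. Suppose that $C_1,\dots,C_k\subseteq\mathbb R^{n+1}$ are convex and that, for every real matrix $A$, the point $e$ is strongly optimal over $Ax\le Ae$ if and only if none of the systems*
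$$Ad\le0,\quad d\in C_j\qquad(j=1,\dots,k)$$
*has a solution. Then $k\ge R(H)$, and this bound is attained.*

*Proof.* Put $(c_\Delta)_i=1$ for $i\le n$ and $(Q_\Delta)_{ij}=1$ for $ij\in E$, with all other radii zero. Take $Q_c=nI$ and $c_c=(0,\dots,0,1)^T-ne$. Every scenario is strictly diagonally dominant, and (2) becomes
$$f(u,t)=t-h(u),\qquad h(u)=\sum_i|u_i|+\sum_{ij\in E}|u_i+u_j|.$$
The set $\{f<0\}$ is a union of $R(H)$ open half-spaces, which attain the bound.

Now let $C_1,\dots,C_k$ be as stated. Choosing $A$ with $\{d:Ad\le0\}=\{0\}$ shows that $0\notin C_j$. Choosing this cone to be an arbitrary ray then shows that $\{f<0\}$ is the union of the sets $C_j'=\{\lambda d:\lambda>0,\ d\in C_j\}$. Each $C_j'$ is closed under addition.

We finish with a midpoint argument, as in [15]. Choose $u^\sigma$ with sign vector $\sigma$, and put $d^\sigma=(u^\sigma,h(u^\sigma)-\epsilon)$ with $\epsilon>0$. Then $f(d^\sigma)<0$. For $\sigma\ne\sigma'$ we have $h(u^\sigma+u^{\sigma'})<h(u^\sigma)+h(u^{\sigma'})$. Hence $f(d^\sigma+d^{\sigma'})>0$ for all such pairs when $\epsilon$ is small. No $C_j'$ can contain two of the points $d^\sigma$. □

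## §4 Lower bounds for checking strong optimality

Theorem 3.2 leaves room for a shorter test that exploits the particular feasible region. We now allow this, together with semidefinite constraints.

**Definition 4.1.** Fix a pattern $H$, exact constraints and a feasible point $x^*$. Write $\mathcal D=(Q_c,Q_\Delta,c_c,c_\Delta)$. A *semidefinite test* is a finite family of systems
$$L_k(u)\succeq0,\qquad\ell_k(\mathcal D,u)<0.\tag{7}$$
Here $u$ ranges over an affine space of any finite dimension, $L_k$ is an affine map into the symmetric matrices of order $s_k$, and $\ell_k$ is affine in each argument separately. For every $\mathcal D$ with pattern $H$ and strictly convex scenarios, $x^*$ must be strongly optimal exactly when no system (7) has a solution. The *size* of the test is $\sum_k(s_k+1)$.

The maps $L_k$ and $\ell_k$ may depend arbitrarily on the constraints and on $x^*$. Linear systems correspond to diagonal $L_k$. Once the constraints and the point are fixed, the strong optimality systems of [21] and the systems (5) all have the form (7).

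We first encode Boolean formulas by feasible directions. Storing about $\log n$ bits in one variable is a familiar source of factorial lower bounds [14]. Here the bits will be recorded by the position of $d_i$ among the breakpoints of the terms $|d_i+d_j|$.

A *frame* for $H$ consists of the following choices.

* Disjoint sets $I,J\subseteq[n]$, and a partition of $I$ into blocks.
* Distinct indices outside $I\cup J$, one for each block $\beta$ and one more. The corresponding coordinates of $d$ are denoted by $\zeta_\beta$ and $t$. All remaining indices are unused.
* For each $i\in I$, a nonempty set $J_i$ of integers, each of which is $0$ or a neighbor of $i$ in $J$.

For $i\in I$, define a convex function and a set of nodes by
$$h_i(s)=\sum_{j\in J_i}|s-j|,\qquad V_i=\{\min J_i-\tfrac12\}\cup\{j+\tfrac12:j\in J_i\}.$$
The breakpoints divide the line into $|J_i|+1$ closed intervals, each containing exactly one node. For $a\in V_i$, let $h_{i,a}$ be the affine function that agrees with $h_i$ on the interval of $a$. Let $\hat h_i$ be the piecewise linear interpolant of $h_i$ at the nodes. It is convex on $[\min V_i,\max V_i]$.

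Any two nodes are separated by a breakpoint, at distance at least $1/2$ from each. Therefore
$$\hat h_i\ge h_i\ \text{ with equality only on }V_i,\qquad h_i(a')-h_{i,a}(a')\ge1\ \text{ for }a'\in V_i\setminus\{a\}.\tag{8}$$

For each block put $V_\beta=\prod_{i\in\beta}V_i$ and $N_\beta=\lfloor\log|V_\beta|\rfloor$, and fix a map of $V_\beta$ onto $\{0,1\}^{N_\beta}$. Each $a\in\prod_{i\in I}V_i$ then determines a string $\xi(a)$ of $\sum_\beta N_\beta$ bits. Given a CNF formula $\Phi$ on these bits, let $P$ be the polytope defined by
$$\begin{gathered}t=1,\qquad d_j=-j\ \ (j\in J),\qquad d_l=0\ \ (l\text{ unused}),\\\min V_i\le d_i\le\max V_i\ \ (i\in I),\qquad\sum_{i\in\beta}\hat h_i(d_i)\le\zeta_\beta\le2n^3\ \ (\text{all }\beta),\end{gathered}\tag{9}$$
and by the following inequalities. For each clause, and each choice of nodes $a_i$ in the blocks met by the clause that makes it false, require
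$$\sum_{\beta\text{ met by the clause}}\Big(\zeta_\beta-\sum_{i\in\beta}h_{i,a_i}(d_i)\Big)\ge1.\tag{10}$$
The lower bound on $\zeta_\beta$ in (9) expands into at most $|V_\beta|$ linear inequalities. Let $d(a)$ be the solution of (9) with $d_i=a_i$ and $\zeta_\beta=\sum_{i\in\beta}h_i(a_i)$. Finally, put
$$p(d)=\sum_\beta\Big(\zeta_\beta-\sum_{i\in\beta}h_i(d_i)\Big).$$

**Lemma 4.1.** *The function $p$ is nonnegative on $P$. Its zeros in $P$ are exactly the points $d(a)$ for which $\xi(a)$ satisfies $\Phi$. If $\Phi$ is unsatisfiable, then $p\ge1$ on $P$.*

*Proof.* By (8) and (9), every summand of $p$ is nonnegative, and all of them vanish only at the points $d(a)$. At $d(a')$, the left side of (10) is zero if $a'$ agrees with the chosen nodes, and is at least one otherwise. So $d(a')\in P$ exactly when $\xi(a')$ satisfies $\Phi$.

For any $d\in P$, choose $a_i$ in the same interval as $d_i$, so that $h_{i,a_i}(d_i)=h_i(d_i)$. If $\Phi$ is unsatisfiable, then $\xi(a)$ falsifies a clause. The corresponding inequality (10) says that some summands of $p(d)$ add up to at least one. □

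We turn $P$ into a feasible region as follows. Replace $t=1$ by $t\ge0$, multiply the other constant terms by $t$, and write the resulting system as $Ad\le0$. Since (9) bounds every coordinate, its solutions are $0$ and the positive multiples of points of $P$. We use the constraints $Ax\le Ae$ and the point $x^*=e$.

The objectives are parametrized by $\theta=(g,w)$, where $g\in\mathbb R^n$ and $w=(w_{ij})_{i\in I,\,j\in J_i}\ge0$. Put
$$(c_\Delta)_i=w_{i0},\quad(Q_\Delta)_{ij}=(Q_\Delta)_{ji}=w_{ij}\ (j\ne0),\quad Q_c=\Big(1+\sum w_{ij}\Big)T_e,\quad c_c=g-Q_ce,$$
with all other radii zero. These data have pattern $H$ and depend affinely on $\theta$. All scenarios are strictly convex by diagonal dominance. On $P$, formula (2) reads
$$f_\theta(d)=g^Td-\sum_{i\in I}\sum_{j\in J_i}w_{ij}|d_i-j|.$$
Consequently,
$$e\text{ is strongly optimal}\iff f_\theta\ge0\text{ on }P.\tag{11}$$
Note that $p$ has the form $f_\theta$, with all $w_{ij}=1$.

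**Lemma 4.2.** *Suppose that $H$ has a frame with singleton blocks and $N$ bits, where $N$ is sufficiently large. Then $\Phi$ can be chosen so that $A$ has $O(n^4)$ rows and, after scaling, polynomially bounded integer entries, and every semidefinite test for $H$, $Ax\le Ae$ and $e$ has size at least $2^{\alpha_0N}-n^2-1$.*

*Proof.* Take the graph of Theorem 2.1, and let $\Phi$ have one clause $\neg\xi_k\vee\neg\xi_l$ for each edge $kl$. Each inequality (10) is determined by at most two pairs $(i,a_i)$, so there are $O(n^4)$ distinct rows. Clearing denominators row by row gives polynomially bounded integers. For each $y$, choose $a^y$ with $\xi(a^y)=\xi^y$.

*Step 1: objectives representing $\psi_\tau$.* As the blocks are singletons, $\psi_\tau(\xi(a))$ is a sum of functions of the individual $a_i$. The functions $1$ and
$$\max\{s-j,0\}=\tfrac12(|s-j|+s-j),\qquad j\in J_i,$$
have a nonsingular triangular matrix of values on $V_i$, so they span all functions on $V_i$. Constants can be expressed through $t=1$. Hence some $\theta'$, with weights of either sign, satisfies $f_{\theta'}(d(a))=\psi_\tau(\xi(a))$ for all $a$.

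Cut $P$ by the hyperplanes $d_i=j$, where $i\in I$ and $j\in J_i$. Both $f_{\theta'}$ and $p$ are affine on each of the finitely many pieces. By Lemma 4.1, at each vertex of a piece either $p>0$, or $p=0$ and $f_{\theta'}\ge0$. So for large $\lambda$, the function $f_{\theta'}+\lambda p$ has nonnegative weights and is nonnegative on $P$. Call its parameter $\theta_\tau$. Then
$$f_{\theta_\tau}(d(a^y))=\psi_\tau(\xi^y).\tag{12}$$

*Step 2: a factorization from the test.* Take a test of size $s$, and regard each $\ell_k$ as a function of $(\theta,u)$. Discard the systems for which $L_k(u)\succeq0$ is infeasible. Let $\mathcal W$ consist of the following affine functions of $\theta$: the constant $1$, the coordinates $w_{ij}$, and all $\ell_k(\cdot,u)$ with $L_k(u)\succeq0$. By (11) and the correctness of the test, the set on which all of them are nonnegative is
$$\Theta=\{\theta:w\ge0,\ f_\theta\ge0\text{ on }P\}.$$
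It contains $0$ and every $\theta_\tau$.

For $\theta\in\Theta$, Lemma 2.4 gives $Y_k(\theta)\succeq0$ and $\nu_k(\theta)\ge0$ such that
$$\ell_k(\theta,u)=\operatorname{tr}(L_k(u)Y_k(\theta))+\nu_k(\theta)\quad\text{whenever }L_k(u)\succeq0.$$
Let $Y(\theta)$ be the block diagonal matrix formed by all $Y_k(\theta)$, all $\nu_k(\theta)$, all $w_{ij}$ and $1$. Its order is at most $s+n^2+1$. Every member of $\mathcal W$, and hence of its convex conic hull, agrees on $\Theta$ with $\operatorname{tr}(XY(\theta))$ for some $X\succeq0$ independent of $\theta$.

*Step 3: passing to the limit.* Every affine function $\varphi_0$ that is nonnegative on $\Theta$ lies in the closed convex conic hull of $\mathcal W$. Otherwise some linear functional
$$\varphi\mapsto\varphi(\theta')-\varphi(0)+\nu\varphi(0)$$
would be nonnegative on $\mathcal W$ and negative at $\varphi_0$. Since $1\in\mathcal W$, we have $\nu\ge0$. Since $0\in\Theta$, we may increase $\nu$ slightly and assume $\nu>0$. Then $\theta'/\nu\in\Theta$ and $\varphi_0(\theta'/\nu)<0$, a contradiction.

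Apply this to the functions $\theta\mapsto f_\theta(d(a^y))$. By Step 2, the matrix (12) is a limit of matrices of psd rank at most $s+n^2+1$. Lemma 2.3 and Theorem 2.1 give $s+n^2+1\ge2^{\alpha_0N}$. □

**Theorem 4.1.** *There are absolute constants $\alpha>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every graph $H$ on $[n]$, there is an integer matrix $A$ with $O(n^4)$ rows and polynomially bounded entries such that the least size $s$ of a semidefinite test for $H$, $Ax\le Ae$ and $e$ satisfies*
$$R(H)^\alpha\le s\le O(n^4)\,R(H).$$
*In particular, $s\ge(n!)^\alpha$ for $H=K_n$.*

*Proof.* Put $\omega_i=\log(\deg i+2)$ and $W=\sum_i\omega_i$. By Lemma 2.2, $W\ge\log R(H)\ge n$.

Take a maximum cut $(U,J)$ of $H$. Every vertex has at least half of its neighbors on the opposite side. Name the sides so that $\sum_{i\in U}\omega_i\ge W/2$. For large $n$ this gives $|U|\ge n/(2\log(n+1))\ge6$.

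Let $I$ consist of the $\lfloor(|U|-1)/2\rfloor$ vertices of $U$ with largest $\omega_i$. Then $|I|\ge|U|/3$, so $\sum_{i\in I}\omega_i\ge W/6$. Use singleton blocks, and take the indices of the $\zeta_\beta$ and of $t$ from $U\setminus I$. Let $J_i$ consist of $0$ and all neighbors of $i$ in $J$. Since $|V_i|\ge\frac12\deg i+2$, block $\{i\}$ carries at least
$$\max\{1,\omega_i-2\}\ge\omega_i/3$$
bits. Hence $N\ge W/18$. For large $n$, Lemma 4.2 yields
$$s\ge2^{\alpha_0W/18}-n^2-1\ge2^{\alpha_0W/19}\ge R(H)^{\alpha_0/19}.$$
The upper bound follows from Theorem 3.1. □

With larger blocks, almost all coordinates carry bits. This gives sharp conditional exponents for arbitrary algorithms.

**Theorem 4.2.** *Let $0<\varepsilon<1$, and consider programs of form (B) with exact constraints and strictly convex scenarios. Suppose that strong optimality can be decided either*

(i) *in time $(n!)^{1-\varepsilon}L^{O(1)}$, or*

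(ii) *for some fixed $k\ge0$, in time $(k+2)^{(1-\varepsilon)n}L^{O(1)}$ on objectives with pattern $H_{n,k}$.*

*Then for every fixed $C$, satisfiability of CNF formulas with $N$ variables and at most $N^C$ clauses can be decided in time $2^{(1-\varepsilon+o(1))N}$.*

*Proof.* Put $b=\lceil\log N\rceil$. Remove tautologies and repeated literals, and apply Schuler's width reduction [19]. While some clause has more than $b^2$ literals, choose $b^2$ of them and branch: either shorten the clause to these literals, or make all of them false. On any path, the first choice occurs at most $N^C$ times and the second at most $N/b^2$ times. So it suffices to solve
$$(N^C+N+1)^{N/b^2}=2^{o(N)}$$
formulas of width at most $b^2$.

In case (i) put $k=\lfloor N/b^2\rfloor$, and in case (ii) use the given $k$. Take $J=[k]$, $J_i=\{0,\dots,k\}$ and blocks of $b$ indices. Each block carries $N_0=\lfloor b\log(k+2)\rfloor\ge(b-1)\log(k+2)$ bits. Use $\lceil N/N_0\rceil$ blocks, treating surplus bits as dummy variables. This is a frame for $H_{n,k}$ with
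$$n=(b+1)\lceil N/N_0\rceil+k+1,\qquad n\log(k+2)\le(1+o(1))N.$$
In case (i) we also have $\log n\le(1+o(1))\log(k+2)$, so $\log n!\le(1+o(1))N$.

Each clause meets at most $b^2$ blocks, and so produces at most $(k+2)^{b^3}$ inequalities (10). The program is therefore constructed in time $2^{O(\log^4N)}$. Choose $\theta$ with $f_\theta=p-t/2$. By Lemma 4.1 and (11), $e$ is strongly optimal exactly when the formula is unsatisfiable. Running the assumed algorithm on all branches takes the stated time. □

By Lemma 2.2, Theorem 3.1 attains $(n!)^{1+o(1)}$ in case (i) and $(k+2)^n$ in case (ii), up to polynomial factors. The clause width in Theorem 4.2 is unbounded. This matters because subexponential algorithms for every fixed width have recently been announced; see [16]. We know of no algorithm achieving the conclusion of Theorem 4.2, and the hypothesis studied by Wu and Xu [20] excludes a deterministic one.

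The lower bounds of this section also hold in the other two forms. For (C), add $x\ge0$, which is inactive at $e$. For (A), also add slack variables that do not occur in the objective, and use the point $(e,0)$. Then $n$ is the number of positive coordinates, which is the exponent in Theorems 4.1 and 4.3 of [21]. The pattern and strict convexity refer to these $n$ variables.

## §5 Illustrative examples

The first example shows that the conditions of [21] need correction. The second isolates the cause of the superexponential cost.

**Example 1** Consider
$$\min\ x_1^2+x_2^2+[-1,1]x_1x_2\quad\text{s.t. }x_1+x_2=2,\ x\ge0,$$
and $x^*=(1,1)^T$. If the uncertain coefficient is $q$, the objective is strictly convex and its gradient at $x^*$ is $(2+q,2+q)^T$. Hence $x^*$ is strongly optimal. Accordingly, each of the six systems (5) requires both $d_1+d_2=0$ and $(2-\sigma_{12})(d_1+d_2)<0$, and has no solution.

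In contrast, system (19) of [21] with $h=(-1,1)$ reads
$$d_1+d_2=0,\qquad d_1+3d_2<0.$$
It has the solution $(1,-1)^T$, so Theorem 4.1 of [21] rejects $x^*$. Writing the equation as two inequalities gives the same failure for Theorems 4.2 and 4.3 of [21].

**Example 2** Let $n=3k+1$ be large and $H=K_n$. Take $J=[k]$, a set $I$ of $k$ further indices, singleton blocks, and $J_i=J$. This frame has $N=k\lfloor\log(k+1)\rfloor$ bits. Let $A$ be the matrix of Lemma 4.2.

All nodes are positive. Hence every feasible direction at $e$ is nonpositive on $J$ and nonnegative elsewhere. If only $c$ and the diagonal of $Q$ are uncertain, the function (2) is linear on this orthant, and a single linear system with $O(n^4)$ inequalities is an exact test. If the off-diagonal entries may also be uncertain, every semidefinite test for the same region and the same point has size at least
$$2^{\alpha_0k\lfloor\log(k+1)\rfloor}-n^2-1=n^{\Omega(n)}.$$

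## §6 Conclusion

Strong optimality in IvCQP can be checked by $R(H)$ linear systems, and this count is exact in the setting of Theorem 3.2. In the broader model of Definition 4.1, a fixed positive power of $R(H)$ is unavoidable for every pattern on sufficiently many vertices. In particular, the conditions of [21] have no repair of size $C^n$ in that model.

The constant $\alpha$ given by our proof is small, and its best value remains open. The hard feasible regions also have many active constraints at the given point, so our bounds do not exclude smaller tests at nondegenerate points.
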